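# Polynomial-Time Pretraining under Arbitrary Priors via the Lens of Exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention is often explained as Bayesian inference of a latent concept. This explanation leaves open whether the posterior can be learned efficiently when the concepts are hidden and their prior is unknown. We ask three questions. (a) Which representation of the posterior has polynomial size? (b) Can it be computed from a corpus that also contains arbitrarily many rare concepts? (c) How much harder is learning when the concepts are hidden than when they are observed?

We answer them for the Gaussian latent variable model $X=Z+N(0,I_d)$, with **no assumption on the law of $Z$**. A concept is $k$-frequent if the ball of radius $\sqrt{\log k}$ around it has prior mass at least $1/k$.

- For (a), we construct an attention layer of polynomial size. Every bounded posterior expectation is a ratio of two linear functions of its output, up to an error governed by the mass of the concepts that are not $k$-frequent.
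- For (b), we train this layer from unlabeled data in time $\mathrm{poly}(d,k,1/\varepsilon)$. On every population of $k$-frequent concepts, the resulting model nearly attains the regret bound of exact Bayesian inference, whatever else the corpus contains.
- For (c), we compare with an oracle softmax attention that stores $m$ true concepts drawn from the prior. For every prior, we attain four times its squared Hellinger risk, plus $\varepsilon$, in time $\mathrm{poly}(d,m,1/\varepsilon)$.

Consequently, every model with mutual information $I(Z;X)\le I$ is learnable in time $\mathrm{poly}(d)\,e^{O((I+1)/\varepsilon)}$, and the order of this exponent is optimal. Moreover, whenever the priors supported on a given set are learnable from polynomially many samples, they are learnable in polynomial time, by one algorithm that does not know the set.

## 1 Introduction

A prominent account of transformers holds that the forward pass infers a latent concept from the context, while pretraining learns how to carry out this inference (Xie et al., 2022; Müller et al., 2022). Zhang et al. (2022) derive this account from exchangeability. They identify the latent posterior as the minimal sufficient representation, and they recover attention from a latent variable model with Gaussian noise and a Gaussian prior. Their learning guarantees depend on a recovery gap, a local linearization error and a condition number.

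A real corpus has no such prior. It mixes a moderate number of common themes with a vast tail of rare ones. This raises the following questions.

**(a)** Which representation of the posterior has polynomial size? Under a general prior the posterior is infinite-dimensional, so we have to decide which part of it to keep.

**(b)** Can that representation be computed in the presence of the tail? Spectral methods look for low-rank moments, and the tail can give these moments full rank.

**(c)** What is the price of not observing the concepts? A learner who sees $m$ concepts can store them as the keys and values of a softmax attention. A learner who sees only noisy sequences faces a deconvolution problem in high dimension.

We settle these questions for Gaussian noise and an arbitrary prior. Our starting point is that one observation splits into four exchangeable views, which are independent given the concept. Two views decide whether the observation is kept, and the other two estimate a covariance. Discarding observations in this way only reweights the prior, so the latent variable model survives the filtering.

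- For (a), we keep the frequent concepts. We show that a softmax attention with polynomially many keys, whose values are computed by a deep network, linearizes their posterior (§3, §4).
- For (b), we show that the filter removes whatever makes the covariance high-rank and keeps the concepts of interest. The proof uses reverse hypercontractivity. We then fit a likelihood all of whose stationary points are good, and use the fit to improve the keys (§4, §5).
- For (c), we show that the oracle attention also fails on rare concepts. Hiding the concepts therefore costs a polynomial in time and a constant factor in risk (§6).

**Contribution:** Our results are the following.

(i) We give a polynomial-time pretraining algorithm with a guarantee for every prior (Theorem 3.1). It transfers to masked prediction and to downstream labels without a condition number (Theorem 7.1).

(ii) We prove an oracle inequality against attention over the true concepts (Theorem 6.2).

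(iii) We determine the cost of learning in terms of mutual information (Theorem 6.3), and we show that no support constraint creates a statistical-computational gap (Theorem 6.4).

**Discussion:** The noise must be Gaussian with known covariance, and we prove nothing about discrete tokens. The algorithm trains a purpose-built network layer by layer, so our analysis does not cover gradient descent on a standard transformer. The fitted density need not itself be a Gaussian mixture. The exponents of our polynomials are absolute constants, but they are very large.

### Related Works

**Attention and Bayesian Inference.** Learning a posterior from unlabeled data is the empirical Bayes problem of Robbins (1956). Cannella et al. (2026) connect it to pretrained transformers, and Saha and Guntuboyina (2020) give statistical guarantees for nonparametric maximum likelihood in our model. Our concern is the running time in high dimension.

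**Finite Gaussian Mixtures.** For priors with $k$ atoms, Diakonikolas and Kane (2020) estimate the density in quasi-polynomial time. Liu and Li (2022) introduce iterated low-rank projections to cluster separated mixtures. Diakonikolas and Kane (2025) extend this method to polynomial-time density estimation when the atoms lie in one ball of radius $O(\sqrt{\log k})$. Do and Dao (2026, Theorem 9.1) obtain polynomial time for $k$ arbitrary atoms, so that special case of our theorem is known.

Our layers follow the same projection scheme, which is a form of tensor-train compression (Oseledets, 2011). For $k$ atoms, the matrices to be compressed have rank at most $k$. For a general prior their eigenvalues need not decay at all. Discretizing the prior does not remove this obstacle: used as a black box, an algorithm that draws $k^C$ samples tolerates only a misspecification of order $k^{-C}$.

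**Continuous Gaussian Mixtures.** Gatmiry, Kelner and Lee (2024) learn priors supported on $k$ balls of constant radius in quasi-polynomial time, assuming a minimum weight and bounded support. They expected that a faster algorithm would have to be specific to finite mixtures. Corollary 3.2 gives polynomial time for their class, drops both assumptions, and allows arbitrary mass outside the balls. Our procedure for finding keys adapts their idea of refining warm starts by denoising at decreasing noise levels.

**Robust Estimation.** Iterative filtering comes from robust statistics (Diakonikolas et al., 2016). Theorem 3.1(i) is a list-decoding guarantee in the sense of Charikar, Steinhardt and Valiant (2017). With unrestricted outliers, statistical query algorithms cannot reach its accuracy in polynomial time (Diakonikolas, Kane and Stewart, 2018). Our outliers have arbitrary concepts but genuine noise. Diakonikolas et al. (2025) study this mean-shift model when a single atom carries most of the mass.

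## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{q,\mu}$ for the norm of $L^q(\mu)$, and $\mathbb B(z,R)$ for a closed ball. Distributions are identified with their densities. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt P-\sqrt Q)^2\le2$. Let $\gamma$ be the standard Gaussian law in any dimension, and let $P_z=N(z,I_d)$. The likelihood ratio $r_z=P_z/\gamma$ satisfies
$$
r_z(x)=e^{z^\top x-\|z\|^2/2},\qquad \|r_z\|_{q,\gamma}=e^{(q-1)\|z\|^2/2}. \tag{2.1}
$$

We count real arithmetic operations. Samples, Gaussian draws and elementary functions have unit cost, and symmetric eigendecompositions have polynomial cost. Every subroutine uses fresh samples.

**Latent Variable Model.** We observe independent copies of
$$
X=Z+G,\qquad Z\sim\pi,\quad G\sim N(0,I_d),
$$
where $Z$ and $G$ are independent and $\pi$ is any Borel probability measure on $\mathbb R^d$. Let $P$ be the law of $X$, and let $P_{\mathcal S}$ be its law given $Z\in\mathcal S$.

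This includes the regression model $r^\ell=z\phi(c^\ell)+\epsilon^\ell$ of Zhang et al. (2022) when the covariates $c^\ell$ are positional encodings shared by all sequences. Indeed, we rescale and stack the responses into $X$ and their means into $Z$. Only the law of $Z$ matters, so the map from concepts to tokens may be nonlinear and unknown.

**Oracle Attention.** Given independent concepts $z_1,\dots,z_m\sim\pi$, the oracle model is $O_m=m^{-1}\sum_iP_{z_i}$. It predicts the masked part of a sequence from the visible part by
$$
\mathbb E_{O_m}[x^{\rm msk}\mid x^{\rm vis}]=\sum_{i=1}^m\mathrm{softmax}_i\bigl(-\|x^{\rm vis}-z_i^{\rm vis}\|^2/2\bigr)\,z_i^{\rm msk}.
$$
This is softmax attention with the Gaussian kernel, keys $z_i^{\rm vis}$ and values $z_i^{\rm msk}$.

**Exchangeable Views.** We use a standard splitting device (see Leiner et al., 2025). For an integer $b$, draw $b^2$ standard Gaussian vectors and subtract their average to obtain $\xi_1,\dots,\xi_{b^2}$. Computing covariances shows that, given $Z$,
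$$
X/b+\xi_1,\ \dots,\ X/b+\xi_{b^2}\quad\text{are independent with law }N(Z/b,I_d). \tag{2.2}
$$

## 3 Representation, Inference, and Learning via Frequent Concepts

**Frequent Concepts.** For $k\ge3$, define the set of $k$-frequent concepts and the rare mass by
$$
\mathcal F_k=\bigl\{z:\pi\bigl(\mathbb B(z,\sqrt{\log k})\bigr)\ge1/k\bigr\},\qquad \rho_k=1-\pi(\mathcal F_k).
$$
These definitions place no restriction on $\pi$.

**Parameterization of the Posterior.** Given keys $c_1,\dots,c_N\in\mathbb R^d$ and vector-valued maps $\Phi_1,\dots,\Phi_N$, let
$$
Q=\frac1N\sum_{a=1}^NP_{c_a},\qquad \alpha_a(x)=\frac{P_{c_a}(x)}{NQ(x)},\qquad \Psi(x)=\bigl(\alpha_a(x)\,\Phi_a(x-c_a)\bigr)_{a\le N}. \tag{3.1}
$$
Here $\alpha_a(x)=\mathrm{softmax}_a(-\|x-c_a\|^2/2)$, so $\Psi$ is an attention layer with input-dependent values. For $\kappa>0$ and a matrix $W\succeq0$, our density model is
$$
S_W=\frac{g_W\,Q}{\mathbb E_Q[g_W]},\qquad g_W=\sqrt{\kappa^2+\Psi^\top W\Psi}. \tag{3.2}
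$$
Both $g_W$ and $1/g_W$ will be polynomially bounded. Hence the normalizing constant can be estimated efficiently. Rejection sampling also draws from $S_W$, or from its conditional law given any set of coordinates, in expected polynomial time.

**Theorem 3.1 (Pretraining under an Arbitrary Prior).** *There is an algorithm that takes $k\ge3$, $\varepsilon\in(0,1)$ and samples of $X$, runs in time $\mathrm{poly}(d,k,1/\varepsilon)$, and returns a representation $\Psi$ of the form (3.1) and a density $\widehat P$ of the form (3.2). For every prior $\pi$, the following statements hold together with probability at least $1-\varepsilon$.*

*(i) Every $z\in\mathcal F_k$ is within distance $13\sqrt{\log k}$ of one of the $N=O(k^2\log^2(dk/\varepsilon))$ keys.*

*(ii) For every measurable $\omega:\mathbb R^d\to[0,1]$, there is a vector $\theta_\omega$ of polynomial norm such that*
$$
\mathbb E\left|\,\mathbb E[\omega(Z)\mid X]-\mathrm{clip}\,\frac{\theta_\omega^\top\Psi(X)}{\theta_1^\top\Psi(X)}\right|\le2\rho_k+\varepsilon .
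$$
*Here $\theta_1$ corresponds to $\omega\equiv1$. The map $\mathrm{clip}$ projects onto $[0,1]$ and returns $0$ if the denominator is not positive.*

*(iii) For every measurable $\mathcal S\subseteq\mathcal F_k$ with $w=\pi(\mathcal S)>0$,*
$$
\mathrm{KL}(P_{\mathcal S}\,\|\,\widehat P)\le\log(1/w)+\varepsilon/w .
$$

*(iv) It holds that $H^2(P,\widehat P)\le2\rho_k+\varepsilon$.*

*Proof.* The proof is in §B.3. ∎

By the chain rule, the left side of (iii) is the cumulative excess log loss of predicting the tokens one at a time, relative to a predictor that knows $Z\in\mathcal S$. Exact Bayesian inference guarantees the bound $\log(1/w)$, because $P\ge wP_{\mathcal S}$. Pretraining thus nearly recovers this guarantee, even if almost all of the corpus consists of rare concepts.

**Corollary 3.2 (Contaminated Continuous Mixtures).** *Suppose that $\pi$ puts mass at least $1-\beta$ on a union of $K$ balls of radius $r$. In time $\mathrm{poly}(d,K,e^{r^2},1/\varepsilon)$ we obtain $H^2(P,\widehat P)\le2\beta+3\varepsilon$ with probability at least $1-\varepsilon$.*

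*Proof.* Take $k=\max\{3,e^{4r^2},K/\varepsilon\}$. Each of the balls that has mass at least $1/k$ lies in $\mathcal F_k$. Hence $\rho_k\le\beta+\varepsilon$, and we apply Theorem 3.1(iv). ∎

## 4 Exchangeability as a Filter for Rare Concepts

In this section the keys are given, and we learn the values. We first treat one key, placed at the origin.

### 4.1 Filtered Principal Components

Let $\psi:\mathbb R^d\to\mathbb R^D$ be a feature map, and let $a_z=\mathbb E[\psi(z/4+G)]$. We want to reduce the dimension from $D$ to $p$ while keeping the directions in which $a_z$ varies for $\|z\|\le R$. The cross-covariance of two views equals $\mathbb E[a_Za_Z^\top]$, but its leading eigenvectors may all come from other concepts.

**The Filter.** Split each sample into four views $U_1,\dots,U_4$ by (2.2) with $b=2$. A *degraded copy* of $U_i$ is
$$
Y_i=U_i/2+(\sqrt3/2)\,G_i'
$$
with a fresh standard Gaussian vector $G_i'$. Given $Z$, it has law $N(Z/4,I_d)$. Fix $\Lambda\ge1$ and $\nu\in(0,1)$, and let $n_0=\lceil\Lambda^2/\nu^2\rceil$. Start with an empty list of tests and repeat the following steps.

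1. Compute a symmetric estimate $\widehat C$, with spectral error at most $\nu$, of
$$
C=\mathbb E\bigl[\mathbf 1\{(U_1,U_2)\text{ passes all tests}\}\,\psi(Y_3)\psi(Y_4)^\top\bigr].
$$
2. Let $\Pi$ project onto the top $p$ eigenvectors of $\widehat C$. If the $p$-th eigenvalue is at most $5\nu$, return $\Pi$.
3. Otherwise, let $h(y,y')=|\psi(y)^\top\Pi\,\psi(y')|/(\Lambda p)$ and add a new test. It makes $n_0$ independent trials. Each trial draws degraded copies $(Y_1,Y_2)$ of $(U_1,U_2)$ and rejects with probability $h(Y_1,Y_2)$. The test is passed if no trial rejects.

**Lemma 4.1 (Filtered Principal Components).** *Let $D>p\ge4\Lambda^4e^{2R^2}/\nu^6$. Suppose that $\mathbb E_\gamma[\psi\psi^\top]\preceq I$ and $\|\psi\|^2\le\Lambda p$ everywhere. The filter uses $\mathrm{poly}(D,1/\delta)$ samples, evaluations of $\psi$ and operations. For every prior, with probability at least $1-\delta$, its output satisfies*
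$$
\Bigl\|\mathbb E\bigl[\mathbf 1\{\|Z\|\le R\}\,(I-\Pi)a_Za_Z^\top(I-\Pi)\bigr]\Bigr\|\le12\nu .
$$

*Proof.* The proof is in §A.1. ∎

If $C$ has $p$ large eigenvalues, then some concepts make $\psi(Y_1)^\top\Pi\psi(Y_2)$ proportional to $p$. Concepts near the origin make it proportional only to $\sqrt p$. The difficulty is that all tests must reuse the same two views, since each extra view would weaken the signal. Reverse hypercontractivity shows that degraded copies of the same views are enough.

### 4.2 From Filtered Layers to Attention

We now process the $d$ coordinates in turn. Each layer multiplies the current features by Hermite polynomials of the next coordinate, and Lemma 4.1 brings the width back to $p$.

**Proposition 4.2 (Values for One Key).** *Let $R\ge1$ and $\eta,\delta\in(0,1)$. In time $\mathrm{poly}(d,e^{R^2},1/\eta,1/\delta)$ we can construct a feature map $\Phi$ whose dimension, supremum norm and evaluation cost obey the same bound. With probability at least $1-\delta$, for every measurable $\omega:\mathbb R^d\to[0,1]$ that vanishes outside $\mathbb B(0,R)$, there is $\theta$ such that*
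$$
\|\theta\|\le e^{R^2},\qquad \bigl\|\mathbb E[\omega(Z)r_Z]-\theta^\top\Phi\bigr\|_{2,\gamma}\le\eta .
$$

*Proof.* The proof is in §A.2. ∎

The proposition approximates averages of likelihoods and says nothing about individual ones. This is why a spectral norm bound suffices in Lemma 4.1.

**Proposition 4.3 (Attention Linearizes the Posterior).** *Given keys $c_1,\dots,c_N$, let $B_0=N^{3/2}e^{R^2}$. In time $\mathrm{poly}(d,B_0,1/\eta,1/\delta)$ we can construct a polynomially bounded $\Psi$ of the form (3.1) with the following property, with probability at least $1-\delta$. For every measurable $\omega:\mathbb R^d\to[0,1]$ that vanishes outside $\bigcup_a\mathbb B(c_a,R)$, the function $f_\omega=\mathbb E[\omega(Z)P_Z]/Q$ admits a vector $\theta$ such that*
$$
\|f_\omega\|_{2,Q}\le B_0,\qquad\|\theta\|\le B_0,\qquad\|f_\omega-\theta^\top\Psi\|_{2,Q}\le\eta. \tag{4.1}
$$

*Proof.* The proof is in §A.3. ∎

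## 5 Optimization Analysis

### 5.1 Stationary Points of the Likelihood

Rare concepts can distort a least squares fit by a polynomial factor. We therefore use a likelihood, in the variational form of Nguyen, Wainwright and Jordan (2010):
$$
\mathcal L(W)=\mathbb E_P[\log g_W]-\mathbb E_Q[g_W],\qquad \mathcal W=\{W\succeq0:\operatorname{tr}W\le B_0^2/\kappa\}.
$$
This objective need not be concave. We call $W\in\mathcal W$ *stationary* if $\langle\nabla\mathcal L(W),W'-W\rangle\le\kappa/2$ for all $W'\in\mathcal W$.

**Proposition 5.1 (Stationary Points Cover Every Subpopulation).** *Let $P$ and $Q$ be distributions on any measurable space, let $\Psi$ be a bounded feature map, and let $\kappa\in(0,1)$ and $B_0\ge1$. Every stationary $W$ satisfies*
$$
\int\frac{(fQ)^2}{S_W}\le\mathbb E_Q[f]+11\kappa \tag{5.1}
$$
*for all $f\ge0$ such that $fQ\le P$ and $f$ obeys (4.1) with $\eta=\kappa^2/(3B_0)$. Given samples of $P$ and $Q$, a stationary point can be found with probability at least $1-\delta$ in time polynomial in $B_0$, $1/\kappa$, $1/\delta$ and the dimension, supremum norm and evaluation cost of $\Psi$.*

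*Proof.* The proof is in §B.1. ∎

### 5.2 Learning the Keys by Denoising

The right side of (5.1) does not involve $B_0$. Poor keys thus increase the running time but do not weaken the fit. Denoising with the fitted model produces better keys, and we can iterate.

**Proposition 5.2 (Keys).** *In time $\mathrm{poly}(d,k,1/\delta)$ we can find $O(k^2\log^2(dk/\delta))$ points such that, with probability at least $1-\delta$, every $z\in\mathcal F_k$ is within distance $13\sqrt{\log k}$ of one of them.*

*Proof.* The proof is in §B.2. ∎

## 6 Excess Risk Analysis

It remains to understand the rare mass. Let $\imath=\log(P_Z(X)/P(X))$ be the information density, so that $\mathbb E[\imath]=I(Z;X)$. The next lemma is a tail version of a bound of Haussler and Opper (1997).

**Lemma 6.1 (Rare Concepts Are Informative).** *For every $M\ge1$,*
$$
\rho_k\le\mathbb P(\imath>\log M)+\sqrt{2M}\,k^{-1/16}.
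$$

*Proof.* The proof is in §C.1. ∎

### 6.1 Comparison with Oracle Attention

**Theorem 6.2 (Oracle Inequality).** *Given $m\ge1$, $\varepsilon\in(0,1)$ and samples of $X$ alone, we can compute $\widehat P$ in time $\mathrm{poly}(d,m,1/\varepsilon)$ such that, for every prior,*
$$
\mathbb E\,H^2(P,\widehat P)\le4\,\mathbb E\,H^2(P,O_m)+\varepsilon .
$$

*Proof.* The proof is in §C.2. ∎

### 6.2 Statistical and Computational Complexity

**Theorem 6.3 (Information Determines the Cost).** *Let $I\ge2$ and $\varepsilon\in(0,1/4]$. In time $\mathrm{poly}(d)\,e^{O(I/\varepsilon)}$ we can attain $\mathbb E\,H^2(P,\widehat P)\le\varepsilon$ for every prior with $I(Z;X)\le I$. In every dimension, any estimator with this guarantee needs at least $e^{(I-1)/(4\varepsilon)}/200$ samples.*

*Proof.* The proof is in §C.3. ∎

For a set $\mathcal A\subseteq\mathbb R^d$, let $n^*(\mathcal A)$ be the least $n\ge1$ for which some estimator attains $\mathbb E\,H^2\le1/4$ from $n$ samples, for all priors supported on $\mathcal A$. This estimator may depend on $\mathcal A$ and may use unlimited computation.

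**Theorem 6.4 (No Statistical-Computational Gap).** *There is one algorithm that takes $n$ and $\varepsilon$, runs in time $\mathrm{poly}(d,n,1/\varepsilon)$, and attains $\mathbb E\,H^2(P,\widehat P)\le\varepsilon$ for every prior supported on any set $\mathcal A$ with $n^*(\mathcal A)\le n$.*

*Proof.* The proof is in §C.3. ∎

## 7 From Pretraining to Downstream Tasks

A downstream task is a target $T\in\{1,\dots,J\}$ that is independent of $X$ given $Z$. We assume no other relation between the task and the pretraining objective.

**Theorem 7.1 (Transfer without a Condition Number).** *The following statements hold on the success event of the algorithm in Theorem 3.1.*

*(i) For every partition of the coordinates into visible and masked ones,*
$$
\mathbb E\,H^2\bigl(P(\cdot\mid X^{\rm vis}),\widehat P(\cdot\mid X^{\rm vis})\bigr)\le8\rho_k+4\varepsilon .
$$

*(ii) Consider any downstream task with $J\le k$. Keeping $\Psi$ frozen, we can train a predictor $\widehat p$ from labeled samples in time $\mathrm{poly}(d,k,1/\varepsilon)$ such that, with probability at least $1-\varepsilon$,*
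$$
\mathbb E\,H^2\bigl(\mathbb P(T=\cdot\mid X),\widehat p(\cdot\mid X)\bigr)\le8\rho_k+4\varepsilon .
$$

*Proof.* The proof is in §D. ∎

## 8 Conclusion

Under Gaussian noise, pretraining learns the frequent concepts of every prior in polynomial time, and it competes with an attention layer that is handed the true concepts. Exchangeability makes this possible because it lets us filter the corpus without leaving the latent variable model. It remains open which discrete token distributions admit such a guarantee, and whether gradient descent on a standard transformer attains it.

## A Filtering and Representation

### A.1 Proof of Lemma 4.1

Let $w_t(z)$ be the probability that a sample with $Z=z$ passes the first $t$ tests, with $w_0=1$. The tests depend only on $(U_1,U_2)$ and their own randomness. Given $Z$, they are therefore independent of $(Y_3,Y_4)$, and the matrix in Step 1 is
$$
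C_t=\mathbb E[w_t(Z)\,a_Za_Z^\top].
$$
In particular, $C_0\succeq C_1\succeq\dots\succeq0$ and $\operatorname{tr}C_0\le\Lambda p$.

We run at most $\Lambda/\nu+1$ rounds. Each sampled matrix has Frobenius norm at most $\Lambda p$. By Chebyshev's inequality, polynomially many samples give $\|\widehat C_t-C_t\|\le\nu$ in all rounds with probability at least $1-\delta$. We work on this event.

**Effect of One Test.** Consider a round $t$ that does not stop, with projection $\Pi$ and score $h\in[0,1]$. Let $\mathbb E_z$ denote expectation given $Z=z$, and put $\bar h=\mathbb E[h(Y_1,Y_2)\mid U_1,U_2]$. Given $(U_1,U_2)$, the new test is passed with probability $(1-\bar h)^{n_0}$.

Given $Z=z$, the centered versions of $(U_1,U_2)$ and $(Y_1,Y_2)$ are standard Gaussian vectors with correlation $1/2$. Lemma E.1 gives
$$
\bigl(\mathbb E_z[(1-\bar h)^{n_0}]\bigr)^2(\mathbb E_z h)^2\le\mathbb E_z\bigl[(1-\bar h)^{n_0}h\bigr]=\mathbb E_z\bigl[(1-\bar h)^{n_0}\bar h\bigr]\le\frac1{n_0}.
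$$
Hence $w_{t+1}(z)\,\mathbb E_zh\le\nu/\Lambda$ for every $z$. Also,
$$
a_z^\top\Pi a_z=\mathbb E_z[\psi(Y_1)^\top\Pi\psi(Y_2)]\le\Lambda p\,\mathbb E_zh .
$$
Together these inequalities give $\operatorname{tr}(\Pi C_{t+1})\le\nu p$.

**Number of Tests.** Since the round did not stop, $\operatorname{tr}(\Pi C_t)\ge5\nu p-\nu p$. As $C_t-C_{t+1}\succeq0$, it follows that
$$
\operatorname{tr}C_t-\operatorname{tr}C_{t+1}\ge\operatorname{tr}\bigl(\Pi(C_t-C_{t+1})\bigr)\ge3\nu p .
$$
The filter thus stops after adding at most $\Lambda/(3\nu)$ tests.

**Nearby Concepts Survive.** Let $\Sigma=\mathbb E_\gamma[\psi\psi^\top]\preceq I$. Then $\|h\|_{2,\gamma}^2=\operatorname{tr}(\Pi\Sigma\Pi\Sigma)/(\Lambda p)^2\le1/(\Lambda^2p)$. For $\|z\|\le R$, the Cauchy–Schwarz inequality and (2.1) give
$$
\mathbb E_zh\le\|r_{z/4}\|_{2,\gamma}^2\,\|h\|_{2,\gamma}\le\frac{e^{R^2}}{\Lambda\sqrt p}.
$$
By a union bound over tests and trials, such a concept is rejected with probability at most
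$$
\frac{\Lambda}{3\nu}\cdot\frac{2\Lambda^2}{\nu^2}\cdot\frac{e^{R^2}}{\Lambda\sqrt p}\le\frac13 .
$$
In the last round we therefore have $\mathbb E[\mathbf 1\{\|Z\|\le R\}a_Za_Z^\top]\preceq2C_t$. The stopping rule gives $(I-\Pi)C_t(I-\Pi)\preceq6\nu I$, and the lemma follows. ∎

### A.2 Proof of Proposition 4.2

Let $B=e^{R^2}$. We choose positive integers $V,A$ and a number $\nu\in(0,1)$ at the end. Set $\Lambda=AV$, and let $p$ be the least integer allowed by Lemma 4.1.

**Construction of the Layers.** Let $\chi=(\chi_0,\dots,\chi_{V-1})$ be the first $V$ orthonormal Hermite polynomials. Starting from $\phi_0=1$, define for $j=1,\dots,d$
$$
\bar\phi_j(y)=\phi_{j-1}(y_1,\dots,y_{j-1})\otimes\chi(y_j),\qquad \psi_j=\bar\phi_j\,\mathbf 1\{\|\bar\phi_j\|^2\le\Lambda p\}.
$$
If $\bar\phi_j$ has at most $p$ entries, put $\Pi_j=I$. Otherwise, let $\Pi_j$ be the output of Lemma 4.1 for $\psi_j$, run with failure probability $\delta/(2d)$. Let $\phi_j$ list the coordinates of $\Pi_j\bar\phi_j$ in an orthonormal basis of the range of $\Pi_j$.

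By induction, $\bar\phi_j$ has at most $Vp$ entries, and they are orthonormal in $L^2(\gamma)$. So $\psi_j$ meets the hypotheses of the lemma, and $\gamma(\|\bar\phi_j\|^2>\Lambda p)\le1/A$. We assume that all calls succeed.

Let $\mathcal P_j$ be the orthogonal projection of $L^2(\gamma)$ onto $\operatorname{span}(\phi_j)$ tensored with all square-integrable functions of the last $d-j$ coordinates. Define $\bar{\mathcal P}_j$ in the same way from $\bar\phi_j$. Note that $\mathcal P_0=I$.

**Accumulation of Errors.** Let $b_z$ take values in the unit ball of a separable Hilbert space and vanish for $\|z\|>R$. We claim that
$$
\bigl\|\mathbb E[(I-\mathcal P_d)r_{Z/4}\otimes b_Z]\bigr\|\le\eta_1:=dB^2\bigl(V^{-1/2}+A^{-1/4}+\sqrt{12\nu}\bigr). \tag{A.1}
$$
Write $I-\mathcal P_d=\sum_j(\mathcal P_{j-1}-\bar{\mathcal P}_j)+\sum_j(\bar{\mathcal P}_j-\mathcal P_j)$. Fix $\|z\|\le R$ and put $v=z/4$. The function $r_v$ is a product over coordinates. Every subproduct has $L^2(\gamma)$ and $L^4(\gamma)$ norms at most $B$.

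For the first sum, the $j$-th factor of $r_v$ has Hermite coefficients $v_j^n/\sqrt{n!}$. The fraction of its squared norm in degrees $n\ge V$ is $\mathbb P(\mathrm{Poisson}(v_j^2)\ge V)\le v_j^2/V$. Hence
$$
\|(\mathcal P_{j-1}-\bar{\mathcal P}_j)r_v\|_{2,\gamma}\le B^2V^{-1/2}.
$$

For the second sum, let $\bar a_z=\mathbb E_\gamma[r_v\bar\phi_j]$ and $a_z=\mathbb E_\gamma[r_v\psi_j]$. In the basis $\bar\phi_j$, the function $(\bar{\mathcal P}_j-\mathcal P_j)r_v$ is $(I-\Pi_j)\bar a_z\otimes r_v^{>j}$, where $r_v^{>j}$ collects the last $d-j$ factors. By Bessel's and Hölder's inequalities,
$$
\|\bar a_z-a_z\|\le\bigl\|r_v\mathbf 1\{\|\bar\phi_j\|^2>\Lambda p\}\bigr\|_{2,\gamma}\le BA^{-1/4}.
$$
Replacing $\bar a_z$ by $a_z$ thus costs at most $B^2A^{-1/4}$.

Let $\beta_1(z),\beta_2(z),\dots$ be the coordinates of $r_{z/4}^{>j}\otimes b_z$ in an orthonormal basis. They vanish for $\|z\|>R$. The Cauchy–Schwarz inequality and Lemma 4.1 give
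$$
\sum_i\bigl\|\mathbb E[\beta_i(Z)(I-\Pi_j)a_Z]\bigr\|^2\le12\nu\sum_i\mathbb E[\beta_i(Z)^2]\le12\nu B^2 .
$$
Adding the three contributions over $j$ proves (A.1).

**Restoring the Signal Strength.** Let $F=\mathbb E[\omega(Z)\,r_{Z/4}^{\otimes16}]$, a function on $(\mathbb R^d)^{16}$. By (2.1), $\|F\|_{2,\gamma}\le B$ and $\|F\|_{4,\gamma}\le B^2$. Write $\mathcal P_d^{\otimes16}F=\theta^\top\phi_d^{\otimes16}$, so that $\|\theta\|\le B$.

We apply $\mathcal P_d$ to one factor at a time. The tensor product of the other fifteen factors has norm at most $B$, so (A.1) yields
$$
\|F-\theta^\top\phi_d^{\otimes16}\|_{2,\gamma}\le16B\eta_1 .
$$
Let $\psi=\phi_d\mathbf 1\{\|\phi_d\|^2\le Ap\}$. Then $\psi^{\otimes16}$ equals $\phi_d^{\otimes16}$ outside a set of probability at most $16/A$, on which it vanishes. By Hölder's inequality,
$$
\|F-\theta^\top\psi^{\otimes16}\|_{2,\gamma}\le16B\eta_1+2B^2A^{-1/4}. \tag{A.2}
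$$

Now let $x\sim\gamma$, and take $\xi_1,\dots,\xi_{16}$ as in (2.2) with $b=4$. The vectors $x/4+\xi_i$ are independent standard Gaussians, and $\prod_ir_{z/4}(x/4+\xi_i)=r_z(x)$ because $\sum_i\xi_i=0$. At these vectors $F$ therefore equals $\mathbb E[\omega(Z)r_Z(x)]$. Define
$$
\Phi_\infty(x)=\mathbb E_\xi\Bigl[\bigotimes_{i=1}^{16}\psi(x/4+\xi_i)\Bigr].
$$
By Jensen's inequality, the right side of (A.2) also bounds $\|\mathbb E[\omega(Z)r_Z]-\theta^\top\Phi_\infty\|_{2,\gamma}$.

We define $\Phi$ by replacing $\mathbb E_\xi$ with an average over $n_1$ stored draws. Then $\mathbb E\|\Phi-\Phi_\infty\|_{2,\gamma}^2\le(Ap)^{16}/n_1$. A polynomial $n_1$ thus gives $\|\Phi-\Phi_\infty\|_{2,\gamma}\le\eta/(2B)$ with probability at least $1-\delta/2$.

Finally, choose $V$, $A$ and $1/\nu$ of size $\mathrm{poly}(d,B,1/\eta)$ so that (A.2) is at most $\eta/2$. This choice does not involve $p$, so $p$ is polynomial as well. None of the success events depends on $\omega$. ∎

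### A.3 Proof of Proposition 4.3

Let $\Phi_a$ be given by Proposition 4.2 for the samples $X-c_a$, with accuracy $\eta/N^{3/2}$ and failure probability $\delta/N$. Write $\omega=\sum_a\omega_a$, where $\omega_a\in[0,1]$ vanishes outside $\mathbb B(c_a,R)$. Since $P_z(x)=P_c(x)\,r_{z-c}(x-c)$,
$$
f_\omega(x)=\sum_aN\alpha_a(x)\,\mathbb E[\omega_a(Z)\,r_{Z-c_a}(x-c_a)].
$$
The bound $P_{c_a}\le NQ$ implies $\|N\alpha_a\,e(\cdot-c_a)\|_{2,Q}\le\sqrt N\|e\|_{2,\gamma}$ for every function $e$. We apply this to each summand and to its approximation error. This gives (4.1) with $\theta=(N\theta_a)_{a\le N}$, where $\theta_a$ is the vector for $\omega_a$. ∎

## B Optimization and the Main Theorem

### B.1 Proof of Proposition 5.1

**Consequences of Stationarity.** Write $g=g_W$ and $g'=g_{W'}$. The gradient is
$$
\nabla\mathcal L(W)=\tfrac12\mathbb E_P[\Psi\Psi^\top/g^2]-\tfrac12\mathbb E_Q[\Psi\Psi^\top/g].
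$$
Stationarity therefore reads
$$
\mathbb E_P[g'^2/g^2]-\mathbb E_Q[g'^2/g]+\mathbb E_Q[g]\le1+\kappa\qquad\text{for all }W'\in\mathcal W. \tag{B.1}
$$
Taking $W'=0$ and using $g\ge\kappa$ gives $\mathbb E_Q[g]\le1+2\kappa$.

Next let $\ell=\theta^\top\Psi$ approximate $f$ as in (4.1), and take $W'=\theta\theta^\top/\kappa$. Then $g'^2=\kappa^2+\ell^2/\kappa$. Since $\kappa^2/g\le g$, inequality (B.1) implies
$$
\mathbb E_P[\ell^2/g^2]-\mathbb E_Q[\ell^2/g]\le2\kappa .
$$
Put $u=f/g$ and $\bar u=\min\{u,2\}$. As $P\ge fQ$, we obtain $\mathbb E_Q[(\bar u-1)\ell^2/g]\le2\kappa$.

We have $|\bar u-1|/g\le1/\kappa$ and $\|\ell^2-f^2\|_{1,Q}\le3B_0\eta=\kappa^2$. Hence
$$
\mathbb E_Q[g\,u^2(\bar u-1)]=\mathbb E_Q[(\bar u-1)f^2/g]\le3\kappa .
$$
The inequality $u^2(\bar u-1)\ge u(u-1)$ holds for all $u\ge0$. Indeed, the difference is $u(u-1)^2$ for $u\le2$ and $u$ for $u>2$. Thus $\mathbb E_Q[f^2/g]\le\mathbb E_Q[f]+3\kappa$. Since $\mathbb E_Q[f]\le1$, we conclude that
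$$
\int\frac{(fQ)^2}{S_W}=\mathbb E_Q[g]\;\mathbb E_Q[f^2/g]\le(1+2\kappa)(\mathbb E_Q[f]+3\kappa)\le\mathbb E_Q[f]+11\kappa .
$$

**Finding a Stationary Point.** We use the Frank–Wolfe method (see Lacoste-Julien, 2016). On $\mathcal W$, both $g_W$ and $1/g_W$ are polynomially bounded. So are $|\mathcal L|$, the integrands of $\nabla\mathcal L$, the Lipschitz constant of $\nabla\mathcal L$, and the diameter of $\mathcal W$.

At each iterate, polynomially many fresh samples estimate the map $W'\mapsto\langle\nabla\mathcal L(W),W'-W\rangle$ to within $\kappa/8$, uniformly on $\mathcal W$. One eigendecomposition maximizes the estimate. If the maximum is at most $3\kappa/8$, then $W$ is stationary. Otherwise the true derivative toward the maximizer exceeds $\kappa/4$, and a step of inverse polynomial length increases $\mathcal L$ by an inverse polynomial. The method thus stops after polynomially many steps, and a union bound over the steps controls the failure probability. ∎

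### B.2 Proof of Proposition 5.2

Let $\lambda=\sqrt{\log k}\ge1$. Choose a maximal subset of $\mathcal F_k$ with pairwise distances greater than $2\lambda$, and call its points *representatives*. Their balls of radius $\lambda$ are disjoint, so there are at most $k$ of them. Every point of $\mathcal F_k$ is within $2\lambda$ of a representative. It therefore suffices to place a key within $11\lambda$ of each representative.

Each subroutine below runs with failure probability $\delta'=(\delta/(dk))^{C}$, where $C$ is a large absolute constant. This suffices for a union bound.

**One Refinement Step.** Suppose that we have a list of keys of polynomial size and diameter. Apply Proposition 4.3 with $R=23\lambda$, and then Proposition 5.1 with $\kappa=1/(11k)$, choosing $\eta$ as the latter requires. Call the resulting density $S$.

Let $z_0$ be any point within $22\lambda$ of a key such that the ball $\mathcal B=\mathbb B(z_0,\lambda)$ has prior mass $w\ge1/k$. Apply (5.1) to $f_\omega$ with $\omega=\mathbf 1_{\mathcal B}$. By Jensen's inequality,
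$$
\mathrm{KL}(P_{\mathcal B}\|S)\le\log\int\frac{P_{\mathcal B}^2}{S}\le\log\frac{w+1/k}{w^2}\le\log(2k)\le2\lambda^2 .
$$

A *trial* draws a fresh sample $X$, a uniform $s\in[1,2]$, and $y=X+\sqrt s\,G'$ with a standard Gaussian vector $G'$. It proposes the key
$$
c=y+(1+s)\nabla\log\bigl(S*N(0,sI)\bigr)(y).
$$
Condition on the event that the concept of $X$ lies in $\mathcal B$, which has probability at least $1/k$. By Tweedie's formula, the same expression with $P_{\mathcal B}$ in place of $S$ equals $\mathbb E[Z\mid y,s,Z\in\mathcal B]$. This point lies in $\mathcal B$ by convexity. Since $(1+s)^2\le9$, Lemma E.2 gives
$$
\mathbb E\bigl[\operatorname{dist}(c,\mathcal B)^2\mid Z\in\mathcal B\bigr]\le18\,\mathrm{KL}(P_{\mathcal B}\|S)\le36\lambda^2 .
$$
So $\operatorname{dist}(c,\mathcal B)\le9\lambda$ with conditional probability at least $1/2$.

To compute $c$, note that the gradient equals $(\mu-y)/s$, where $\mu$ is the mean of $X'\sim S$ given $X'+\sqrt s\,G'=y$. If $S$ were $Q$, this conditional law would be an explicit Gaussian mixture with covariances at most $I$ and means $(sc_a+y)/(1+s)$. These means form a set of polynomial diameter. Under $S$ the mixture is reweighted by $g_W$, and both $g_W$ and $1/g_W$ are polynomially bounded. Importance sampling therefore computes $c$ to within $1$, with probability at least $1/2$, in polynomial time.

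Each trial thus lands within $9\lambda+1+\lambda\le11\lambda$ of $z_0$ with probability at least $1/(4k)$. The new list consists of $\lceil4k\log(k/\delta')\rceil$ independent trials. With probability at least $1-\delta'$, it succeeds for any $k$ given points $z_0$ at once.

**Annealing.** Draw $\lceil2k\log(k/\delta')\rceil$ samples and call them *anchors*. A sample falls within $D_0=\lambda+\sqrt{2d}$ of a given representative with probability at least $1/(2k)$. Hence, with probability at least $1-\delta'$, every representative is within $D_0$ of an anchor.

We treat each anchor $x_0$ separately and follow the representatives in $\mathbb B(x_0,D_0)$. Start from the list $\{x_0\}$. Let $\sigma$ run down through the powers of two, from the least one exceeding $D_0$ to $1$. We maintain that, before stage $\sigma$, each of these representatives is within $22\sigma\lambda$ of a key. This holds at the start.

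At stage $\sigma$, divide the keys by $\sigma$ and replace each sample by $X/\sigma+\sqrt{1-\sigma^{-2}}\,G'$. These samples follow our model with concept $Z/\sigma$. The ball of radius $\lambda$ around a rescaled representative still has mass at least $1/k$.

Apply the refinement step, multiply the new keys by $\sigma$, and project them onto $\mathbb B(x_0,D_0)$. The projection keeps the diameter polynomial and does not increase distances to the representatives. Each representative is now within $11\sigma\lambda=22(\sigma/2)\lambda$ of a key, which is the invariant for the next stage. After the stage $\sigma=1$, we return the union of the lists of all anchors. ∎

### B.3 Proof of Theorem 3.1

We run three procedures, each with failure probability $\varepsilon/3$. Proposition 5.2 provides the keys and proves (i). Proposition 4.3 then provides $\Psi$, with the parameters
$$
R=13\sqrt{\log k},\qquad\kappa=\varepsilon/11,\qquad\eta=\kappa^2/(3k^3B_0).
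$$
Finally, Proposition 5.1 provides $\widehat P=S_W$. The factor $k^3$ is needed only in §D.

**Proof of (ii).** Let $\theta_\omega$ be the vector in (4.1) for $\omega\mathbf 1_{\mathcal F_k}$. Put $n=\mathbb E[\omega(Z)P_Z]$, $\hat n=Q\,\theta_\omega^\top\Psi$ and $\hat n_1=Q\,\theta_1^\top\Psi$. Both $\int|n-\hat n|$ and $\int|P-\hat n_1|$ are at most $\rho_k+\eta$. With $v=\mathrm{clip}(\hat n/\hat n_1)$, we claim that pointwise
$$
|n-vP|\le|n-\hat n|+|P-\hat n_1|.
$$
Since $0\le n\le P$, the claim follows by considering four cases.

- If $\hat n_1\le0$, the left side is at most $P\le P-\hat n_1$.
- If $\hat n_1>0$ and $\hat n<0$, it equals $n\le n-\hat n$.
- If $\hat n>\hat n_1>0$, it equals $P-n\le(P-\hat n_1)+(\hat n-n)$.
- Otherwise, $n-vP=(n-\hat n)+v(\hat n_1-P)$.

The posterior expectation of $\omega(Z)$ is $n/P$, so integrating the claim proves (ii).

**Proof of (iii).** Apply (5.1) with $fQ=wP_{\mathcal S}\le P$. This gives $\int P_{\mathcal S}^2/\widehat P\le(w+\varepsilon)/w^2$. By Jensen's inequality, $\mathrm{KL}(P_{\mathcal S}\|\widehat P)\le\log(1/w)+\log(1+\varepsilon/w)$.

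**Proof of (iv).** Take $\mathcal S=\mathcal F_k$ and $w=1-\rho_k$. The case $w=0$ is trivial. Otherwise, let $F=wP_{\mathcal S}\le P$. Hölder's inequality and (5.1) give
$$
w=\int F\le\Bigl(\int\sqrt{F\widehat P}\Bigr)^{2/3}\Bigl(\int F^2/\widehat P\Bigr)^{1/3}\le\Bigl(\int\sqrt{P\widehat P}\Bigr)^{2/3}(w+\varepsilon)^{1/3}.
$$
Thus $\int\sqrt{P\widehat P}\ge w(1+\varepsilon/w)^{-1/2}\ge w-\varepsilon/2$, which means that $H^2(P,\widehat P)\le2\rho_k+\varepsilon$. ∎

## C Excess Risk

### C.1 Proof of Lemma 6.1

Let $E=\{(z,x):z\notin\mathcal F_k,\ P_z(x)\le MP(x)\}$. It suffices to show that $\mathbb P(E)^2\le2Mk^{-1/8}$. By Jensen's inequality,
$$
\mathbb P(E)^2\le\mathbb E\bigl[\mathbb P(E\mid X)^2\bigr]=\iiint\mathbf 1_E(z,x)\mathbf 1_E(z',x)\frac{P_z(x)P_{z'}(x)}{P(x)}\,\mathrm dx\,\pi(\mathrm dz)\,\pi(\mathrm dz').
$$
Where both indicators equal one, $\sqrt{P_zP_{z'}}\le MP$. Moreover, $\int\sqrt{P_zP_{z'}}=e^{-\|z-z'\|^2/8}$. Hence
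$$
\mathbb P(E)^2\le M\sup_{z\notin\mathcal F_k}\int e^{-\|z-z'\|^2/8}\,\pi(\mathrm dz')\le M(k^{-1}+k^{-1/8}).
$$
The last step splits the integral according to whether $z'\in\mathbb B(z,\sqrt{\log k})$. ∎

### C.2 Proof of Theorem 6.2

We use the converse argument for channel resolvability of Han and Verdú (1993). Let $A_z=\{x:P_z(x)>MP(x)\}$, so that $P(A_z)\le1/M$. The set $A=\bigcup_{i\le m}A_{z_i}$ satisfies
$$
P(A)\le m/M,\qquad\mathbb E[O_m(A)]\ge\mathbb E[P_Z(A_Z)]=\mathbb P(\imath>\log M).
$$
We also have
$$
H^2(P,O_m)\ge\bigl(\sqrt{O_m(A)}-\sqrt{P(A)}\bigr)^2\ge O_m(A)/2-P(A).
$$
Choose $M=m/\varepsilon$ and $k=(2M/\varepsilon^2)^8$. Lemma 6.1 then gives $\rho_k\le2\,\mathbb E\,H^2(P,O_m)+3\varepsilon$.

Since $H^2\le2$, Theorem 3.1(iv) implies
$$
\mathbb E\,H^2(P,\widehat P)\le2\rho_k+3\varepsilon. \tag{C.1}
$$
Combining the two bounds and replacing $\varepsilon$ by $\varepsilon/9$ proves the theorem. ∎

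### C.3 Proofs of Theorems 6.3 and 6.4

**A Packing Bound.** Take an even number $K$ of points with pairwise distances at least $\Delta$, and group them in pairs. Choose one point from each pair by a fair coin, and spread mass $\beta$ uniformly over the chosen points. If $\beta<1$, put the remaining mass on one more point, at distance at least $\Delta$ from the others. We claim that every estimator using $n\le K/100$ samples satisfies, on average over the coins,
$$
(\mathbb E\,H^2)^{1/2}\ge0.7\sqrt\beta-\sqrt{2Ke^{-\Delta^2/8}}. \tag{C.2}
$$

Mapping each observation to the nearest of the points does not increase Hellinger distances. This map recovers $Z$ except with probability at most $Ke^{-\Delta^2/8}$. So the image of $P$ is within Hellinger distance $\sqrt{2Ke^{-\Delta^2/8}}$ of $\pi$.

Even if the $n$ concepts are revealed, the coins of at least $0.49K$ pairs remain fair. On such a pair, the two possible values of $\sqrt\pi$ are at squared distance $4\beta/K$. Any guess therefore has expected squared error at least $\beta/K$ on that pair. Summing over these pairs and applying Minkowski's inequality proves (C.2).

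**Proof of Theorem 6.3.** Since $\mathbb P(\imath<-t)\le e^{-t}$ for $t\ge0$, we have $\mathbb E[\max\{\imath,0\}]\le I+1$. Take $\log M=(I+1)/\varepsilon$ and $k=(2M/\varepsilon^2)^8$. Markov's inequality and Lemma 6.1 give $\rho_k\le2\varepsilon$. The upper bound follows from (C.1) after replacing $\varepsilon$ by $\varepsilon/7$.

For the lower bound, take $\beta=4\varepsilon$, and let $K$ be the largest even integer not exceeding $e^{(I-1)/\beta}$. Then $K\ge e^{(I-1)/\beta}/2$. The entropy of $Z$ is at most $\log2+\beta\log K\le I$, so $I(Z;X)\le I$. For large $\Delta$, the right side of (C.2) exceeds $\sqrt\varepsilon$. Hence more than $K/100$ samples are needed. ∎

**Proof of Theorem 6.4.** Take $K=100n$, $\beta=1$ and $\Delta^2=8\log(100K)$. The right side of (C.2) is then $0.7-\sqrt{0.02}>1/2$. Since $n^*(\mathcal A)\le n$, the set $\mathcal A$ cannot contain $K$ points with pairwise distances at least $\Delta$. It is therefore covered by $K$ balls of radius $\Delta$.

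As $e^{\Delta^2}=\mathrm{poly}(n)$, Corollary 3.2 gives $\mathbb E\,H^2(P,\widehat P)\le5\varepsilon$ in time $\mathrm{poly}(d,n,1/\varepsilon)$. The algorithm does not need to know the balls. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

## D Proof of Theorem 7.1

For joint laws $\mu$ and $\mu'$ of a pair $(x,y)$, the triangle inequality gives
$$
\bigl(\mathbb E_{x\sim\mu}H^2(\mu_{y|x},\mu'_{y|x})\bigr)^{1/2}=H(\mu,\mu_x\mu'_{y|x})\le H(\mu,\mu')+H(\mu'_x,\mu_x)\le2H(\mu,\mu'). \tag{D.1}
$$
Together with Theorem 3.1(iv), this proves (i).

For (ii), we apply Proposition 5.1 on $\mathbb R^d\times\{1,\dots,J\}$. The data law is that of $(X,T)$, and the reference is the product of $Q$ and the uniform law. The features are $\Psi(x)\otimes e_t$, where $e_t$ is a standard basis vector.

Let $\omega_t(z)=\mathbf 1_{\mathcal F_k}(z)\,\mathbb P(T=t\mid Z=z)$ and $f(x,t)=Jf_{\omega_t}(x)$. The product of $f$ and the reference is dominated by the data law and has mass $1-\rho_k$. With the coefficients $(J\theta_{\omega_t})_{t\le J}$, the function $f$ obeys (4.1) with norm bound $k^2B_0$ and error $k\eta=\kappa^2/(3k^2B_0)$.

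Thus (5.1) holds. The proof of Theorem 3.1(iv) shows that the fitted joint law has squared Hellinger error at most $2\rho_k+\varepsilon$. Its conditional law $\widehat p(t\mid x)\propto g_W(x,t)$ satisfies (ii) by (D.1). ∎

## E Auxiliary Lemmas

**Lemma E.1 (Reverse Hypercontractivity; Borell, 1982; see also Mossel, Oleszkiewicz and Sen, 2013).** *Let $G$ and $G'$ be jointly Gaussian standard vectors with $\mathbb E[GG'^\top]=I/2$. For nonnegative measurable $f$ and $g$,*
$$
\mathbb E[f(G)g(G')]\ge\bigl(\mathbb E\sqrt{f(G)}\bigr)^2\bigl(\mathbb E\sqrt{g(G')}\bigr)^2 .
$$
*If $f$ and $g$ take values in $[0,1]$, the right side is at least $(\mathbb Ef(G))^2(\mathbb Eg(G'))^2$.*

**Lemma E.2 (Dissipation of Relative Entropy; Verdú, 2010).** *Let $\mu$ and $\mu'$ be distributions on $\mathbb R^d$ with finite second moments. Write $\mu_s=\mu*N(0,sI)$ and $\mu'_s=\mu'*N(0,sI)$. Then*
$$
\int_1^2\mathbb E_{\mu_s}\bigl\|\nabla\log\mu_s-\nabla\log\mu'_s\bigr\|^2\,\mathrm ds\le2\,\mathrm{KL}(\mu\,\|\,\mu').
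$$
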